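# The Advantage of Deep Graph Convolutional Networks over Random Guessing in Distinguishing Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magner, Baranwal and Hero showed that deep graph convolutional networks (GCNs) have difficulty distinguishing graphons with equal degree profiles when the embedding is slightly perturbed. We determine how far their probability of error bound can be improved for linear GCNs. For every $\gamma$, we construct two distinct graphons on which the best test errs with probability $\frac12-O(n^{-\gamma})$ on $n$-vertex samples, even with no perturbation. Conversely, for graphons bounded away from $0$ and $1$, the advantage of an untrained network over guessing is either zero for every $n$ or at least inverse polynomial. Under Gaussian perturbations we find the exact order of this advantage in terms of $n$ and the embedding dimension. Finally, we exhibit stochastic block models that attain arbitrarily large finite exponents. The proofs use an exact smoothing property of degree sequences and a cumulant expansion.

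## I. Introduction

Graph classification methods often proceed by mapping each input graph to a vector. A graph convolutional network [3] does so by repeatedly averaging node features over neighborhoods, transforming them, and finally averaging over all nodes. To measure what this map retains, one can feed it a sample from one of two graphons [4] and ask which graphon was used.

Magner, Baranwal and Hero [1], [2] studied this problem for networks of at least logarithmic depth. If the normalized degree profiles of the graphons differ, an untrained network distinguishes them. If the profiles agree and each output coordinate is perturbed by noise of size $\epsilon_{res}$, they give the error lower bound $\exp(-\mathrm{const}/(\epsilon_{res}n))$. This bound is stated for auxiliary models that converge to the two graphons. It is an unspecified constant when $\epsilon_{res}=\Theta(1/n)$, and it tends to zero for smaller noise. In this paper we ask how close to $1/2$ the error can be for the graphon samples themselves.

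### A. Prior Work

The loss of information with depth is known as oversmoothing [5], [6]. Limits of graph networks on large graphs, and the graphons that these limits separate, are studied in [7], [8]. Those results concern the leading term of the embedding. Degrees of graphon samples are analyzed in [9], and a central limit theorem for their distribution function is proved in [10]. Dan [11] studies the number of graphs needed for testing without vertex correspondence. Our questions involve corrections of every order and the joint law of all $n$ degrees, and to our knowledge these works do not address them.

We borrow several ideas. The parity constraint in our construction is modeled on the gadget of Cai, Fürer and Immerman [12]. Polynomial dependence of sample moments on $n$ is used in work on Sós's question about edge counts [13], [14]. Our cumulant bound rests on an inequality of Féray, Méliot and Nikeghbali [15], who applied their method to subgraph counts of graphon samples in [16]. Cluster expansions in a weighted $L^2$ norm are used for interacting diffusions by Hess-Childs and Rowan [17]. Rank-one kernels with matched moments appear in [18].

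### B. Our Contributions

Theorem 1 gives, for every $\gamma$, two distinct graphons whose sample degree sequences are within total variation distance $O(n^{-\gamma})$. This yields an error bound of $\frac12-O(n^{-\gamma})$ for every infinitely deep linear GCN, with true graphon samples and no noise.

Theorem 2 is a converse in the noise model of [1]. For graphons bounded away from $0$ and $1$, the advantage cannot decay faster than every power of $n$ unless it is identically zero.

Theorem 3 identifies the exponent. Under Gaussian noise, it gives upper and lower bounds that match up to constants, as functions of $n$ and the embedding dimension. It thereby quantifies, for the untrained network, the dependence on dimension that [1] asks about. Theorem 4 evaluates the formula on a family of stochastic block models.

*1) Relations between the lower and upper bounds:* Theorem 1 holds for every noise law, and Theorem 2 concerns uniform noise. In Theorem 3 the achievability bound covers both uniform and Gaussian noise, while the matching impossibility bound is proved only for Gaussian noise. All results concern linear networks, which include the ReLU network in the achievability theorem of [1]. We make no claim about the nonlinear activations also considered there.

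## II. Notation and Model

### A. Graph Convolutional Networks

Let $G$ be a graph on $[n]$ with adjacency matrix $A$ and random walk matrix $\hat A$. A $K$-layer GCN computes $\hat M^{(j+1)}=\sigma(\hat A\hat M^{(j)}W^{(j)})$ and outputs $\hat H^{(K)}=\frac1n\mathbf 1^T\hat M^{(K)}\in\mathbb R^d$, where $d\le n$. We call it *linear* if $\sigma$ is the identity, or if $\sigma$ is the ReLU and all parameters are nonnegative. Then

$$\hat H^{(K)}=\tfrac1n\mathbf 1^T\hat A^KM$$

for a fixed $n\times d$ matrix $M$. It is *norm-constrained* if the columns of $M$ have bounded $\ell_1$ norm. It is *untrained* if $M$ consists of the first $d$ columns of the identity.

Let $\pi_i=\deg(i)/\sum_j\deg(j)$, with $\pi$ uniform if $G$ has no edges. The output at infinite depth is $\hat H^{(\infty)}=\pi M$.

### B. Graphons

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A sample $G\sim W$ has independent uniform latent positions $x_1,\dots,x_n$, and contains each edge $ij$ independently with probability $W(x_i,x_j)$. As in [1], all graphons satisfy $W\ge\ell$ for some $\ell>0$.

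Put $D(W)=\iint W$. The *degree profile* of $W$ is the law of $\int W(x,y)\,dy/D(W)$ for uniform $x$. Two graphons are *distinct* if their cut distance is positive. A test that sees the whole graph distinguishes distinct graphons with exponentially small error [4].

### C. Main Hypothesis Testing Problem

A fair bit $b$ is drawn, and then $G\sim W_b$. The test must recover $b$ from

$$H^{(K)}=\hat H^{(K)}+\epsilon_{res}\,\xi .$$

The coordinates of $\xi$ are independent, with a fixed density of bounded variation. In [1] they are uniform on $[-1,1]$. The *advantage* $\Delta_K$ is the total variation distance between the two laws of $H^{(K)}$. The least probability of error is $(1-\Delta_K)/2$.

We write $c,C$ for positive constants that do not depend on $n$ or $d$, and $\tilde O$ hides powers of $\log n$.

## III. Main Results

**Lemma 1 (Reduction to infinite depth).** *For a norm-constrained linear GCN and $\epsilon_{res}>0$,*

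$$|\Delta_K-\Delta_\infty|\le Cn\,\epsilon_{res}^{-1}(1-\ell^2/2)^K+Ce^{-cn}.$$

We therefore state our theorems for $\Delta=\Delta_\infty$. If $\epsilon_{res}\ge n^{-O(1)}$, each polynomial bound below also holds for norm-constrained networks of depth $K\ge D\log n$, for a large enough constant $D$.

**Theorem 1 (Probability of error lower bound).** *For every $\gamma>0$ there are distinct graphons $W_0,W_1$ with values in $[1/4,3/4]$ such that the degree sequences of their $n$-vertex samples are at total variation distance $O(n^{-\gamma})$. Consequently $\Delta=O(n^{-\gamma})$ for every linear GCN and every $\epsilon_{res}\ge0$.*

**Remark 1.** The pair is fixed as $n$ grows. Even $o(n^\gamma)$ independent samples leave the probability of error at $\frac12-o(1)$.

**Theorem 2 (Distinguishability result).** *Let $\ell\le W_0,W_1\le1-\ell$. Consider the untrained GCN with $d=n$ and uniform noise, with $0\le\epsilon_{res}\le1$. Exactly one of the following holds.*

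- *The two degree sequences have the same law for every $n$, and $\Delta=0$ for every $n$.*
- *There is $\gamma=\gamma(W_0,W_1)$ such that $\Delta\ge n^{-\gamma}$ for all large $n$.*

We next identify the exponent. Put $X_i=n\pi_i$, and let $\kappa$ denote the joint cumulant. We show in Section IV-D that, for polynomials $f_1,\dots,f_k$, the quantity

$$\kappa\big(f_1(X_1),\dots,f_k(X_k)\big)\tag{1}$$

has an asymptotic expansion in integer powers of $1/n$, with no term larger than $n^{1-k}$.

**Definition 1 (Separation orders).** Let $a_k$ be the least $a$ such that, for some $f_1,\dots,f_k$, the coefficient of $n^{-a}$ in (1) differs between $W_0$ and $W_1$. Set $a_k=\infty$ if there is none. Define

$$\rho=\max_{k\ge1}\ d^{k/2}\,n^{-a_k}.$$

Thus $a_k\ge k-1$. The criterion of [1] is the first of these comparisons: $a_1=0$ exactly when the degree profiles differ.

**Theorem 3 (Exact order of the advantage).** *Let $W_0,W_1$ have the same degree profile, and suppose that some $a_k$ is finite. Consider the untrained GCN with $\epsilon_{res}=\lambda/n$, where $\lambda>0$ is fixed. There are constants $c,C,d_0,\beta>0$ such that the following hold for all large $n$.*

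- *(a) If $d\ge d_0$, then $\Delta\ge c\rho$.*
- *(b) If the noise is standard Gaussian and $d\le\beta n$, then $\Delta\le C\rho$.*

*One may take $\beta=1$ when $\lambda$ exceeds a constant depending on $W_0,W_1$.*

**Remark 2.** For $d=n$ and large Gaussian noise of order $1/n$, the optimal error is $\frac12-\Theta(n^{-s/2})$, where $s=\min_k(2a_k-k)$ is a nonnegative integer. Also, throughout the range where both bounds apply, dividing $d$ by $t$ reduces the order of the advantage by a factor of at least $\sqrt t$.

Finally, fix $j\ge1$. For $b\in\{0,1\}$, let $h_b$ be a step function on $[0,1]$ that takes the value $(i-j)/(2j)$ on a set of measure $2^{1-2j}\binom{2j}{i}$, for each $0\le i\le2j$ with $i\equiv b\pmod 2$.

**Theorem 4 (A family of stochastic block models).** *For the graphons $W_b(x,y)=\frac12+h_b(x)h_b(y)$,*

$$\rho=d^{(j+1)/2}\,n^{-2j}.$$

These models have $j+1$ and $j$ blocks, and $s=3j-1$. For $j=1$ they are the balanced $\mathrm{SBM}(\frac34,\frac34,\frac14)$ and the constant graphon $\frac12$, a pair from the family in Theorem 4 of [1]. Under Theorem 3(b), the optimal error for that pair is $\frac12-\Theta(d/n^2)$.

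## IV. Proofs

### A. Proof of Lemma 1

With probability $1-e^{-cn}$, every two vertices have at least $\ell^2n/2$ common neighbors. Any two rows of $\hat A$ then overlap in mass at least $\ell^2/2$, so

$$\|\tfrac1n\mathbf 1^T\hat A^K-\pi\|_1\le2(1-\ell^2/2)^K.$$

Since the noise density has bounded variation,

$$d_{TV}(v+\epsilon\xi,\ \epsilon\xi)\le C\|v\|_1/\epsilon\tag{2}$$

for every vector $v$. Apply this conditionally on $G$, with $v=\hat H^{(K)}-\hat H^{(\infty)}$. ∎

### B. Proof of Theorem 1

**Construction.** Fix an integer $R>2\gamma+2$. We describe the latent variables directly; they can be encoded in $[0,1]$. Each vertex is of one of three kinds, with equal probabilities.

- A *probe* has a sign vector $\zeta\in\{\pm1\}^R$. Under $W_0$ it is uniform. Under $W_1$ it is uniform subject to $\prod_r\zeta_r=1$.
- A *relay* has a uniform color $r\in[R]$ and a uniform sign $\tau$.
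- A *reservoir* has a uniform color $r\in[R]$ and an index $l\ge1$, chosen with probability $1/(l(l+1))$.

Probes and relays are called *main* vertices. Each main vertex also has independent variables $t_{r,l}$, for $r\in[R]$ and $l\ge1$, uniform on $[1/4,3/4]$.

A probe is joined to a relay $(r,\tau)$ with probability $\frac12+\frac14\zeta_r\tau$. A main vertex is joined to a reservoir $(r,l)$ with probability $t_{r,l}$. All other pairs are joined with probability $\frac12$.

**The graphons are distinct.** Let

$$\Gamma_b(x,x')=\int\big(W_b(x,y)-\tfrac12\big)\big(W_b(y,x')-\tfrac12\big)\,dy.$$

Then $\iint\Gamma_b^R$ is a fixed linear combination of homomorphism densities of $W_b$.

Any two coordinates of $\zeta$ are independent and uniform under both graphons. Hence the law of $\Gamma_b(x,x')$ does not depend on $b$ unless $x,x'$ are both probes. For two probes,

$$\Gamma_b=\frac1{48R}\sum_r\zeta_r\zeta_r'+\Gamma',$$

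where $\Gamma'$ depends only on the $t$ variables. The vector $(\zeta_r\zeta'_r)_r$ has the same law as $\zeta$. Its density relative to the uniform law is thus $1+b\prod_r\zeta_r\zeta'_r$. It follows that

$$\iint\Gamma_1^R-\iint\Gamma_0^R=\tfrac19R!\,(48R)^{-R}>0.$$

**Smoothing by the reservoirs.** Condition on the kinds of all vertices, the colors and signs of the relays, and the colors and indices of the reservoirs. These data have the same law under both graphons. Call the set of reservoirs with label $(r,l)$ a *block*. By Chernoff bounds, except with probability $n^{-\omega(1)}$, the following hold for every $r$:

- each block $(r,l)$ with $l\le\log^2n$ has at least $n/\log^5n$ vertices;
- there are $\Theta(n)$ relays of color $r$, and the numbers with sign $+$ and sign $-$ differ by at most $\sqrt n\log n$.

Fix such data. The *degree vector* of an edge set is $\sum_{uv}(e_u+e_v)\in\mathbb Z^n$. Let $U_r$ be the degree vector of the edges between main vertices and reservoirs of color $r$. Let $T_r$ be that of the edges among relays of color $r$.

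Write $\mathrm{sh}(Z,v)=d_{TV}(Z+v,Z)$. This is even and subadditive in $v$. It does not increase when an independent vector is added to $Z$.

**Lemma 2 (Shifts of the degree vector).**

*(i) If $v$ is a sum of vectors $e_i-e_j$ over $m$ disjoint pairs of main vertices, then $\mathrm{sh}(U_r,v)=\tilde O(\sqrt m/n)$.*

*(ii) For main vertices $i,j$, we have $\mathrm{sh}(T_r+U_r,\,e_i+e_j)=\tilde O(1/n)$.*

*Proof.* (i) The neighborhoods of main vertices inside blocks are independent across vertices and blocks. Within a block they are identically distributed. For each of the $m$ pairs and each block of color $r$, reveal the two neighborhoods as an unordered pair. Reveal the neighborhoods of the unpaired main vertices as well.

This determines all reservoir coordinates of $U_r$. For each pair $i,j$, it also determines the sum of coordinates $i$ and $j$. The pairs remain independent. Coordinate $i$ is a constant plus $\sum_l|D_l|B_l$, where $D_l$ is the difference between the degrees of $i$ and $j$ into block $l$, and the $B_l$ are independent fair bits.

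Let $P$ be the conditional law of this sum, which is supported in $\{0,\dots,n\}$. Its Fourier transform satisfies $|\hat P(\theta)|^2=\prod_l\cos^2(\theta D_l/2)$. Averaging over the revealed data gives

$$\mathbb E|\hat P(\theta)|^2=\prod_l\frac{1+|\psi_l(\theta)|^2}{2},$$

where $\psi_l$ is the characteristic function of the degree into block $l$. If that block has $N\ge1$ vertices and $0<|\theta|\le\pi$, then

$$|\psi_l(\theta)|=\Big|2\int_{1/4}^{3/4}(1-t+te^{i\theta})^N dt\Big|\le\frac{4}{(N+1)|e^{i\theta}-1|}\le\frac{2\pi}{N|\theta|}.$$

For $|\theta|\ge4\pi\log^5n/n$, we conclude that $\mathbb E|\hat P(\theta)|^2\le(5/8)^{\lfloor\log^2n\rfloor}$. Put

$$\mu=\max_u|P(u+1)-2P(u)+P(u-1)|.$$

Fourier inversion gives $\mu\le\frac1{2\pi}\int_{-\pi}^{\pi}\theta^2|\hat P(\theta)|\,d\theta$. Hence $\mathbb E\mu=\tilde O(n^{-3})$.

We now use a discrete form of Glaeser's inequality [19]. Suppose that $\alpha=P(u+1)-P(u)>0$, and let $g=\lceil\alpha/\mu\rceil$. Summing the $g$ increments that end at $u+1$ gives

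$$P(u+1)\ge g\alpha-\mu g(g-1)/2\ge\alpha^2/(2\mu).$$

Therefore $(\sqrt{P(u+1)}-\sqrt{P(u)})^2\le\alpha^2/P(u+1)\le2\mu$. The case $\alpha<0$ is symmetric.

The squared Hellinger distance between $P$ and its unit shift is thus at most $2(n+2)\mu$, whose mean is $\tilde O(n^{-2})$. Squared Hellinger distance is subadditive over the $m$ independent pairs, and its square root bounds total variation. Jensen's inequality proves (i).

(ii) The edges among relays of color $r$ form a uniform random subset of a set of $\Theta(n^2)$ pairs. Add a uniformly chosen absent pair $uu'$; one exists except with exponentially small probability. The new subset is still uniform given its size, and its binomial size has been shifted by one. So the law changes by $O(1/n)$, and

$$d_{TV}(T_r+U_r+e_u+e_{u'},\ T_r+U_r)=O(1/n).$$

Now condition on $T_r,u,u'$. Two applications of (i) replace $e_u+e_{u'}$ by $e_i+e_j$, at cost $\tilde O(1/n)$. ∎

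**Changing one probe.** Following Lindeberg's replacement method, we change the law of the sign vectors one probe at a time. Fix a probe $i$, and condition on the sign vectors of all other probes. Let $V_r$ be the degree vector of the edges from $i$ to relays of color $r$. The degree sequence is

$$Z+\sum_{r=1}^R(V_r+T_r+U_r),$$

where $Z$ accounts for the remaining edges. Given the sign vector $\zeta$ of $i$, all these vectors are independent. Only the law of $V_r$ depends on $\zeta$, and it does so only through $\zeta_r$.

Let $Q_r^\pm$ be the law of $V_r+T_r+U_r$ when $\zeta_r=\pm1$. The two laws of $\zeta$ differ by $2^{-R}\prod_r\zeta_r$. The resulting laws of the degree sequence therefore differ by the convolution

$$\mathrm{Law}(Z)*\frac{Q_1^+-Q_1^-}{2}*\cdots*\frac{Q_R^+-Q_R^-}{2}.$$

Its $\ell_1$ norm is at most $\prod_rd_{TV}(Q_r^+,Q_r^-)$.

To bound a factor, match the relays $(r,+)$ with the relays $(r,-)$, leaving at most $\sqrt n\log n$ unmatched. Couple the two versions of $V_r$ by exchanging, in each matched pair, the two indicators of adjacency to $i$. Couple the other indicators arbitrarily.

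The difference of the two versions is a sum of vectors $e_u-e_{u'}$ over at most $n$ disjoint pairs, plus at most $\sqrt n\log n$ vectors $\pm(e_i+e_u)$. The coupling is independent of $T_r+U_r$. Lemma 2 gives $d_{TV}(Q_r^+,Q_r^-)=\tilde O(n^{-1/2})$.

Summing over the probes bounds the total variation distance by $\tilde O(n^{1-R/2})=O(n^{-\gamma})$. Finally, $H^{(\infty)}$ is a function of the degree sequence and independent noise. ∎

### C. Proof of Theorem 2

Equal degree laws give $\Delta=0$. Suppose instead that the laws differ at some size $k$. We pass from the degrees to $\pi$, and then to the noisy output, losing only a power of $n$ each time.

**The degrees.** Some moment $\mathbb E\prod_{i\le k}\deg(i)^{r_i}$ differs at $n=k$. Expand each degree as a sum of adjacency indicators, and group the terms by which vertices coincide. A pattern with $v$ vertices outside $[k]$ occurs $(n-k)(n-k-1)\cdots(n-k-v+1)$ times. Its expectation does not depend on $n$.

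The difference of the two moments is thus a nonzero polynomial in $n$, for all $n\ge k$. Its absolute value is eventually at least a positive constant. The monomial is at most $n^r$, where $r=\sum r_i$. So the laws of $(\deg(1),\dots,\deg(k))$ are at distance at least $cn^{-r}$.

**The normalization.** Fix $N>\max(k,4r+4)$. Let $S=\sum_i\deg(i)$ and $g=\gcd(\deg(1),\dots,\deg(N))$. The least common denominator of $\pi_1,\dots,\pi_N$ is $S'=S/g'$, where $g'=\gcd(g,S)$.

Condition on the latent positions and on the edges inside $[N]$. The first $N$ degrees are then independent. Each is a constant plus a sum of $n-N$ independent Bernoulli variables with parameters in $[\ell,1-\ell]$. Its law is unimodal, with largest atom $O(n^{-1/2})$. It is therefore divisible by $q$ with probability at most $1/q+Cn^{-1/2}$. Union bounds over $2\le q\le n$ give, for large $n$,

$$\mathbb P(g=1)\ge\tfrac12,\qquad \mathbb P(1\le g\le n^{1/4})\ge1-O(n^{1-N/4}).$$

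By the bounded differences inequality, $|S-D(W_b)n^2|\le n^{8/5}$ except with probability $n^{-\omega(1)}$.

If $D(W_0)<D(W_1)$, consider the event $S'>(D(W_0)+D(W_1))n^2/2$. It has probability $o(1)$ under $W_0$ and at least $\frac12-o(1)$ under $W_1$.

If $D(W_0)=D(W_1)=p$, then $g'$ is the integer nearest to $pn^2/S'$, except with probability $O(n^{1-N/4})=o(n^{-r})$. Outside that event, a single function of $\pi_1,\dots,\pi_N$ recovers $S$ and the first $N$ degrees under both hypotheses.

In either case, the laws of $(\pi_1,\dots,\pi_N)$ are at distance at least $cn^{-r}$.

**The noise.** Write $\epsilon=\epsilon_{res}$. We may assume $\epsilon>0$. Each $\pi_i$ lies in the set $\mathcal F$ of fractions in $[0,1]$ with denominator at most $n^2$. Its points are at least $n^{-4}$ apart, so $|\mathcal F|\le2n^4$.

For $z\in\mathcal F$, put

$$\theta_z(x)=\max(0,1-n^4|x-z|),\qquad\Psi_z(y)=2\epsilon\sum_{m\ge0}\theta_z\big(y-(2m+1)\epsilon\big).$$

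Almost everywhere, $|\Psi_z'|\le2\epsilon n^4(1+n^{-4}/\epsilon)\le4n^4$. For $x\in\mathcal F$, the sum telescopes to give

$$\mathbb E\,\Psi'_z(x+\epsilon\xi_1)=\frac{\Psi_z(x+\epsilon)-\Psi_z(x-\epsilon)}{2\epsilon}=\mathbf 1[x=z].$$

Hence, for any $E\subseteq\mathcal F^N$, the statistic $\sum_{z\in E}\prod_{i\le N}\Psi'_{z_i}(H^{(\infty)}_i)$ has mean $\mathbb P((\pi_1,\dots,\pi_N)\in E)$. It is bounded by $(8n^8)^N$. We conclude that $\Delta\ge cn^{-r-8N}$. ∎

### D. Proof of Theorem 3

**Polynomial approximation.** Let $p=D(W)$ and $\bar p=n^{-2}\sum_i\deg(i)$. For an integer $J\ge1$, define

$$Z_i=\frac{\deg(i)}{n}\sum_{m<J}\frac{(p-\bar p)^m}{p^{m+1}}.$$

Then $X_i-Z_i=X_i(1-\bar p/p)^J$. By bounded differences, $\bar p-p$ is subgaussian at scale $n^{-1/2}$. Also $X_i\le n$ always, and $X_i\le2/p$ when $\bar p\ge p/2$. For every fixed $q$, it follows that

$$\|X_i\|_{L^q}=O(1),\qquad\|X_i-Z_i\|_{L^q}=O(n^{-J/2}).\tag{3}$$

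For $\mathbf r=(r_1,\dots,r_k)$ with all $r_i\ge1$ and $k\le n$, write $|\mathbf r|=\sum r_i$ and $c(\mathbf r)=\kappa(Z_1^{r_1},\dots,Z_k^{r_k})$.

**Lemma 3 (Cumulant bounds).** *Let $B=J\ell^{-J}$ and $\Lambda=Be^{4J}$. Then $|Z_i|\le B$, and the following hold.*

*(i) $|c(\mathbf r)|\le k!\,n^{1-k}\Lambda^{|\mathbf r|}$.*

*(ii) $c(\mathbf r)$ is a polynomial in $1/n$. Both its term of degree $a$ and the sum of its terms of degree at least $a$ are at most $C_{k,a}\Lambda^{|\mathbf r|}n^{-a}$ in absolute value.*

*Proof.* The variable $Z_i$ is the average of

$$A_{iu}\sum_{m<J}p^{-m-1}\prod_{t=1}^m(p-A_{u_tv_t})$$

over independent uniform vertices $u,u_1,v_1,\dots,u_{J-1},v_{J-1}$. This expression is bounded by $B$. So $Z_i^{r_i}$ is the average of a variable bounded by $B^{r_i}$ that depends only on the edges within a list of $w_i\le2Jr_i$ vertices. The first entry of the list is $i$, and the others are independent and uniform. By multilinearity, $c(\mathbf r)$ is the average, over the $k$ lists, of the joint cumulant of these variables.

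(i) We may assume $k\ge2$. Fix the lists, and join $i,j\in[k]$ when their lists intersect. The result is a dependency graph: two index sets with no edge between them carry independent families of variables. We use the following bound from [15, Ch. 9]:

> If $k$ random variables bounded by $1$ have a dependency graph with $N$ spanning trees, then their joint cumulant is at most $2^{k-1}N$ in absolute value.

A given tree on $[k]$ is present with probability at most $\prod_{ij}(w_iw_j/n)$, the product being over its edges. To see this, choose for each edge a pair of list entries that must agree. These $k-1$ equalities form a forest, so they all hold with probability at most $n^{1-k}$.

By the weighted Cayley formula, the expected number of spanning trees is at most

$$n^{1-k}\Big(\prod_iw_i\Big)\Big(\sum_iw_i\Big)^{k-2}\le k!\,n^{1-k}\prod_iw_ie^{w_i}.$$

Since $2w_i\le e^{w_i}$, this proves (i).

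(ii) Let $w=\sum w_i$. Given the lists, the cumulant is at most $C_kB^{|\mathbf r|}$. It depends only on the partition of the $w$ entries into classes of equal vertices, and not on $n$.

There are at most $w^{2m}$ partitions with $w-m$ classes. Each one that separates the fixed entries $1,\dots,k$ has probability $n^{-m}\prod_{i=k}^{w-m-1}(1-i/n)$. So $c(\mathbf r)$ is a polynomial in $1/n$, and its term of degree $a$ is at most

$$C_kB^{|\mathbf r|}(a+1)(w^2/n)^a.$$

The sum of the terms of degree at least $a$ is at most $C_{k,a}B^{|\mathbf r|}(w^2/n)^a$. If $w^2\le n/2$, this follows by summing the series. Otherwise it follows by subtracting the first $a$ terms from $c(\mathbf r)$, which is itself at most $C_kB^{|\mathbf r|}$. Finally, $w^{2a}\le C_ae^w$. ∎

By (3) and Lemma 3, the expansion of (1) exists and has no term larger than $n^{1-k}$. Its coefficients of degree below $J/2$ can be computed from the $Z_i$.

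**Choice of parameters.** Put

$$a_*=\min_ka_k,\qquad L=2a_*+2,\qquad J=2(a_*+L),\qquad d_0=L.$$

Then $\rho\ge n^{-a_*}$. Since $a_k\ge k-1$, the maximum defining $\rho$ is attained at some $k\le L$, and this $k$ has $a_k<J/2$.

The rescaled observation is $(X_i+\lambda\xi_i)_{i\le d}$. We replace it by $Y_i=Z_i+\lambda\xi_i$. By (2) and (3), this changes $\Delta$ by $O(n^{1-J/2})=o(\rho)$.

Write $c_b$ for the cumulants under $W_b$. For $k\le L$, the terms of $c_0(\mathbf r)$ and $c_1(\mathbf r)$ of degree below $\min(a_k,J/2)$ agree. Lemma 3(ii) gives

$$|c_0(\mathbf r)-c_1(\mathbf r)|\le C\Lambda^{|\mathbf r|}n^{-\min(a_k,J/2)}\le C\Lambda^{|\mathbf r|}\rho\,d^{-k/2}.\tag{4}$$

The next lemma converts this estimate on cumulants into one on centered moments of all orders. Let $E_1,E_2,\dots$ be vectors in a Hilbert space with $\sum_{r\ge1}\Lambda^r\|E_r\|\le\eta$. Define

$$v_{b,1}=\sum_r(c_b(r)-c_0(r))E_r,\qquad v_{b,k}=\sum_{\mathbf r}c_b(\mathbf r)\,E_{r_1}\otimes\cdots\otimes E_{r_k}\quad(k\ge2).$$

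Let $m_{b,k}$ be the sum, over all partitions of $[k]$, of the tensor product that places $v_{b,|P|}$ on each part $P$.

**Lemma 4 (From cumulants to moments).** *Let $1\le k\le d$ and $\sqrt d\le x\le n/(2\eta)$. With $C$ independent of $k$ and $x$,*

$$\|m_{b,k}\|\le C\,k!\,x^{-k}e^{2\eta^2x^2/n},$$

$$\|m_{0,k}-m_{1,k}\|\le C\rho\,(x/\sqrt d)^L\,k!\,x^{-k}e^{2\eta^2x^2/n}.$$

*Proof.* Put

$$U(x)=\sum_{j\le d}\max_b\|v_{b,j}\|\frac{x^j}{j!},\qquad V(x)=\sum_{j\le d}\|v_{0,j}-v_{1,j}\|\frac{x^j}{j!}.$$

By the exponential formula, $\|m_{b,k}\|/k!$ is at most the coefficient of $x^k$ in $e^{U(x)}$. Telescoping each tensor product shows that $\|m_{0,k}-m_{1,k}\|/k!$ is at most the coefficient of $x^k$ in $V(x)e^{U(x)}$. All these coefficients are nonnegative, so it suffices to bound $U(x)$ and $V(x)$.

The degree profiles agree, so $a_1\ge1$ and $\|v_{b,1}\|\le C\eta/n$. For $j\ge2$, Lemma 3(i) gives $\|v_{b,j}\|\le j!\,n^{1-j}\eta^j$. Since $\eta x/n\le1/2$,

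$$U(x)\le C+n\sum_{j\ge2}(\eta x/n)^j\le C+2\eta^2x^2/n.$$

Using (4) for $j\le L$ and Lemma 3(i) for $j>L$,

$$V(x)\le C\rho\,(x/\sqrt d)^L+2n(\eta x/n)^L\le C\rho\,(x/\sqrt d)^L.$$

The last step uses $n(\sqrt d/n)^L\le n^{1-L/2}=n^{-a_*}\le\rho$. ∎

**Proof of (b).** Let $\varphi_z$ be the Gaussian density with mean $z$ and variance $\lambda^2$, extended analytically to complex $z$. Write $\varphi_z=\sum_{r\ge0}z^rE_r$. Let $q$ be the density of $Y_1$ under $W_0$. We use the norm $\|f\|^2=\int|f|^2/q$ and its tensor powers.

With $z_0=\mathbb E_0Z_1$, Jensen's inequality gives $q\ge e^{-B^2/(2\lambda^2)}\varphi_{z_0}$. A Gaussian integral then gives

$$\|\varphi_z\|^2\le\exp\big((B^2/2+|z-z_0|^2)/\lambda^2\big).$$

Apply Cauchy's estimate on the circle $|z|=\max(\lambda,2\Lambda)$. It shows that $\sum_{r\ge1}\Lambda^r\|E_r\|\le\eta$ for a finite $\eta=\eta(\lambda)$ independent of $n$, with $\eta=O(1/\lambda)$ as $\lambda\to\infty$. Set

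$$\beta=\min\{1,\ 1/(8\eta),\ 1/(32\eta^2)\}.$$

Thus $\beta=1$ for large $\lambda$.

The density of $(Y_1,\dots,Y_d)$ under $W_b$ is $\mathbb E_b\prod_i\varphi_{Z_i}(y_i)$. By the moment–cumulant formula, it equals

$$\sum_{S\subseteq[d]}m_{b,|S|}(y_S)\prod_{i\notin S}q(y_i),\qquad m_{b,0}=1.$$

Each $E_r$ with $r\ge1$ integrates to zero, so terms with different $S$ are orthogonal. By Cauchy–Schwarz, the total variation distance between the two laws is at most

$$\Big(\sum_{k=1}^d\binom dk\|m_{0,k}-m_{1,k}\|^2\Big)^{1/2}.$$

For the $k$th term, apply Lemma 4 with $x=4\sqrt{kd}\le4d$. The choice of $\beta$ ensures that $x\le n/(2\eta)$ and $2\eta^2x^2/n\le k$. Also $\binom dk^{1/2}k!\,x^{-k}\le4^{-k}$. Hence

$$\binom dk^{1/2}\|m_{0,k}-m_{1,k}\|\le C\rho\,k^{L/2}(e/4)^k.$$

Summing the squares proves (b).

**Proof of (a).** Let $k\le L$ attain the maximum defining $\rho$. There are finitely many possibilities for $k$, so we may treat it as fixed.

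The coefficients of $n^{-a_k}$ in $c_0-c_1$ define a nonzero symmetric $k$-linear form $\Omega$ on polynomials, which vanishes when an argument is constant. By Lemma 3(ii), it extends continuously to power series $F=\sum F_rx^r$ with $\sum|F_r|\Lambda^r<\infty$.

Choose an interval around zero on which the characteristic function of $\lambda\xi_1$ does not vanish. Real trigonometric polynomials with frequencies in that interval approximate every monomial in the above norm, because $(\sin(\theta x)/\theta)^r\to x^r$ as $\theta\to0$. By polarization, one such trigonometric polynomial $F$ has $\Omega(F,\dots,F)\ne0$. Scale it so that $\sum_{r\ge1}|F_r|\Lambda^r=1/2$.

Divide its Fourier coefficients by the characteristic function of the noise. This gives a bounded real function $\tilde F$ with $\mathbb E\tilde F(x+\lambda\xi_1)=F(x)$.

Apply Lemma 4 to the scalars $E_r=F_r$, with $\eta=1/2$ and $x=\sqrt d$. Putting $F_*=\mathbb E_0F(Z_1)$, the moment–cumulant formula gives

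$$m_{b,j}=\mathbb E_b\prod_{i\le j}\big(\tilde F(Y_i)-F_*\big).$$

Define $\delta_j=\binom djd^{-j/2}(m_{0,j}-m_{1,j})$. The lemma gives $|\delta_j|\le C\rho$ for all $j\le d$. It also shows that the numbers $d^{j/2}m_{b,j}$, for $j\le k$, are bounded.

The scaled cumulant $d^{k/2}v_{b,k}$ is a fixed polynomial in these bounded numbers. By Lemma 3(ii),

$$d^{k/2}(v_{0,k}-v_{1,k})=\big(\Omega(F,\dots,F)+O(1/n)\big)\rho.$$

So some $d^{j/2}|m_{0,j}-m_{1,j}|$ with $j\le k$ is at least $c\rho$. Since $d\ge L$, we obtain $\max_{j\le L}|\delta_j|\ge c\rho$.

For real $|t|\le1/2$, consider the statistic

$$\Pi_t=\prod_{i\le d}\Big(1+\mathrm i\,t\,\frac{\tilde F(Y_i)-F_*}{\sqrt d}\Big).$$

Its modulus is bounded by a constant, and

$$\mathbb E_0\Pi_t-\mathbb E_1\Pi_t=\sum_{j\ge1}\delta_j(\mathrm it)^j.$$

Consider all power series whose coefficients are bounded by $C$ and for which one of the first $L$ coefficients has modulus at least $c$. This family is compact under uniform convergence on $[-1/2,1/2]$, and no member vanishes identically there. Hence some $t$ satisfies $|\mathbb E_0\Pi_t-\mathbb E_1\Pi_t|\ge c'\rho$, for a constant $c'>0$. Since $\Pi_t$ is bounded, (a) follows. ∎

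### E. Proof of Theorem 4

Let $\mu_r=\int h_b^r$. By symmetry, the odd moments vanish. A finite difference of order $2j$ annihilates $x^r$ for $r<2j$, but not for $r=2j$. So the moments of $h_0$ and $h_1$ agree below order $2j$ and differ at that order.

For $u\ne v$, put $\varepsilon_{uv}=2A_{uv}-1$. Let $y_i=\frac1{n-1}\sum_{u\ne i}\varepsilon_{iu}$ and $\bar y=\frac1n\sum_iy_i$. Then $X_i=(1+y_i)/(1+\bar y)$ whenever $G$ has an edge. As in (3), up to an arbitrarily high power of $1/n$, we may replace $f_i(X_i)$ by a polynomial in $y_i$ and $\bar y$.

**Lower bounds on the separation orders.** Expand (1) as a sum over multigraphs, and call $1,\dots,k$ the *roots*. Suppose a multigraph has $e_1$ edges from factors $y_i$, $e_2$ edges from factors $\bar y$, and $v$ nonroot vertices. All placements of this pattern together have weight $O(n^{-a})$, where

$$a=e_1+2e_2-v.$$

A product of variables $\varepsilon_{uv}$ has expectation $2^{|E(F)|}\prod_u\mu_{\deg_F(u)}$, where $F$ is the simple graph of pairs that occur an odd number of times. A pattern can therefore contribute differently under $W_0$ and $W_1$ only if both of the following hold:

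- no vertex lies on exactly one edge, counting multiplicity;
- it contains a simple subgraph $F$ with all degrees even and with a vertex $z$ of degree at least $2j$.

Every edge from a factor $y_i$ has an end at a root. Hence

$$a\ge\sum_{u\text{ nonroot}}(\deg(u)-1)+\#\{\text{edges joining two roots}\}.$$

If $z$ is a root, each of its neighbors contributes at least one. Otherwise $z$ contributes at least $2j-1$, and a cycle of $F$ through $z$ contains another nonroot or an edge joining two roots. In both cases $a\ge2j$.

Next, for each edge from a factor $\bar y$ in the $i$th argument, join one of its ends to root $i$ by an extra edge. The resulting multigraph has $e_1+2e_2$ edges and $k+v$ vertices. It must be connected, since otherwise the cumulant vanishes by independence. Its cycle rank is therefore $a-k+1$. This is at least $j$, because $F$ contains $j$ edge-disjoint cycles. We conclude that

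$$a_k\ge\max(2j,\ k-1+j).\tag{5}$$

**Equality at $k=j+1$.** In the expansion of a moment of $\bar y$, only patterns with all degrees at least two contribute. This gives $\|\bar y\|_{L^q}=O(1/n)$ for every fixed $q$.

Condition on the latent positions of the roots. By the central limit theorem, $(\sqrt n(X_i-1))_{i\le j+1}$ converges with all moments to a centered Gaussian vector $(N_i)$. It has unit variances and covariances $4\mu_2h_b(x_i)h_b(x_{i'})$. Averaging over the latent positions,

$$n^{2j}\kappa\big((X_1-1)^{2j},(X_2-1)^2,\dots,(X_{j+1}-1)^2\big)\longrightarrow\kappa\big(N_1^{2j},N_2^2,\dots,N_{j+1}^2\big).$$

Expand the limit by Wick's formula. The only terms involving $\mu_{2j}$ pair every copy of $N_1$ with a copy of another variable. They sum to

$$(2j)!\,(4\mu_2)^{2j}\mu_2^{\,j}\mu_{2j}.$$

All other terms involve only moments of lower order. For $j\ge2$, the value of $\mu_2$ is common and positive, while $\mu_{2j}$ differs. For $j=1$, the sum is $32\mu_2^4$, which also differs.

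Thus $a_{j+1}=2j$. By (5), the maximum defining $\rho$ is attained at $k=j+1$. ∎

## V. Conclusions and future work

For deep linear GCNs, the probability of error bound of [1] can be raised to $\frac12-O(n^{-\gamma})$ for any $\gamma$, without noise and for true graphon samples. For graphons bounded away from $0$ and $1$, any superpolynomial improvement forces the two degree sequences to have exactly the same law at every size. We have not determined whether this can happen for distinct graphons.

Theorem 3(b) leaves open the case $d=n$ with small Gaussian noise of order $1/n$, where our cluster expansion need not converge. It also does not cover pairs for which every $a_k$ is infinite. It would be of interest to treat these cases, and to find the corresponding separation orders for nonlinear activations and for sparse graphs.

## References

[1] A. Magner, M. Baranwal and A. O. Hero III, "The power of graph convolutional networks to distinguish random graph models: Short version," *IEEE ISIT*, 2020. arXiv:2002.05678.

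[2] A. Magner, M. Baranwal and A. O. Hero III, "Fundamental limits of deep graph convolutional networks," arXiv:1910.12954.

[3] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," *ICLR*, 2017.

[4] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[5] Q. Li, Z. Han and X.-M. Wu, "Deeper insights into graph convolutional networks for semi-supervised learning," *AAAI*, 2018.

[6] K. Oono and T. Suzuki, "Graph neural networks exponentially lose expressive power for node classification," *ICLR*, 2020.

[7] N. Keriven, A. Bietti and S. Vaiter, "On the universality of graph neural networks on large random graphs," *NeurIPS*, 2021.

[8] J. Böker, R. Levie, N. Huang, S. Villar and C. Morris, "Fine-grained expressivity of graph neural networks," *NeurIPS*, 2023.

[9] P. J. Bickel, A. Chen and E. Levina, "The method of moments and degree distributions for network models," *Annals of Statistics*, vol. 39, 2011.

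[10] J.-F. Delmas, J.-S. Dhersin and M. Sciauveau, "Asymptotic for the cumulative distribution function of the degrees and homomorphism densities for random graphs sampled from a graphon," *Random Structures & Algorithms*, vol. 58, 2021.

[11] S. Dan, "Two-sample testing for random graphs without vertex correspondence," arXiv:2610.07503.

[12] J.-Y. Cai, M. Fürer and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[13] E. Csóka, "On the graph limit question of Vera T. Sós," arXiv:1504.02755.

[14] O. Cooley, M. Kang and O. Pikhurko, "On a question of Vera T. Sós about size forcing of graphons," arXiv:2103.09114.

[15] V. Féray, P.-L. Méliot and A. Nikeghbali, *Mod-ϕ Convergence: Normality Zones and Precise Deviations*. Springer, 2016.

[16] V. Féray, P.-L. Méliot and A. Nikeghbali, "Graphons, permutons and the Thoma simplex: three mod-Gaussian moduli spaces," arXiv:1712.06841.

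[17] E. Hess-Childs and K. Rowan, "Higher-order propagation of chaos in $L^2$ for interacting diffusions," arXiv:2310.09654.

[18] D. Kunszenti-Kovács, "Uniqueness of Banach space valued graphons," arXiv:1504.01263.

[19] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, 1963.
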